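# Clique-wise Convex Decomposition of Distributed Objective Functions: Existence and Optimal Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clique-based splitting methods require an objective that is a sum of convex functions on the cliques of a communication graph. This paper asks whether every real-valued convex objective whose gradient can be computed from neighbors' variables has this form, in the agents' own variables. On a connected graph, we prove that this holds exactly when the graph is complete, or the variables are scalar and the graph is a block graph. We then determine how many hops the convex terms must span for smooth, strongly convex objectives with condition number $\kappa$. For variables of dimension at least two, the worst-case range is $\Theta(\min\{\kappa,\text{diameter}\})$ on every tree, planar graph, and grid of fixed dimension. Over all connected graphs with $n$ nodes, it is $\Theta(\kappa\ln(1+n/\kappa))$ in every dimension, provided that $\kappa\ge10^4$. For quadratic objectives, by contrast, one hop is known to suffice on every chordal graph.

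## I. Introduction

Distributed splitting methods start from an objective that is already divided into convex local terms. Consider $n\ge2$ agents on a connected undirected graph $\mathcal G=(\mathcal N,\mathcal E)$, where agent $i$ has a variable $x_i\in\mathbb R^d$. Watanabe and Sakurama [1] introduced the *clique-wise coupled problem*

$$
\begin{array}{cl}
\text{minimize}&\sum_{i\in\mathcal N}f_i(x_i)+\sum_l g_l(y_l)\\
\text{subject to}&A_lx_{\mathcal C_l}+B_ly_l=c_l\quad\forall l,
\end{array}\tag{1}
$$

where the $\mathcal C_l$ are cliques of $\mathcal G$ and all functions are convex. They solved it by an ADMM with locally chosen parameters, and later treated clique-wise coupling by three-operator splitting [2]. Eliminating the $y_l$ shows that the real-valued objectives expressible by (1) are exactly the sums of convex functions on cliques.

There is a structural reason for using cliques. Sakurama, Azuma, and Sugie [3] showed that the gradient of a function can be computed from neighbors' variables if and only if the function is a sum of clique terms. This is a counterpart of the Hammersley–Clifford theorem [4], and it suggests that (1) might cover every convex objective with a distributed gradient. However, the clique terms of a convex function need not be convex. Can they be rearranged into convex ones? If not, how many hops must a convex term be allowed to span?

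We answer both questions. Let $r_d(\mathcal G,\kappa)$ be the number of hops required in the worst case by objectives with condition number at most $\kappa$. Table I summarizes the results.

**Table I. Range of convex decompositions.**

| Connected graph | Dimension | $r_d(\mathcal G,\kappa)$ |
|---|---|---|
| Block graph, e.g., a tree | $d=1$ | $1$ |
| Any graph | $d\ge2$ | at least $\min\{\lfloor\kappa/10^4\rfloor,\operatorname{diam}\mathcal G\}$ |
| Tree, planar graph, or grid of fixed dimension | $d\ge2$ | $\Theta(\min\{\kappa,\operatorname{diam}\mathcal G\})$ |
| Worst graph with $n$ nodes, for $\kappa\ge10^4$ | $d\ge1$ | $\Theta(\kappa\ln(1+n/\kappa))$ |

The paper makes three contributions. (a) We give a procedure that converts a random partition of the graph into an exact convex decomposition, with a range independent of $d$ and of the node degrees. (b) We prove matching lower bounds. In particular, on a path with two-dimensional variables, a convex term may have to span $\Omega(\kappa)$ hops, although accelerated gradient descent needs only $O(\sqrt\kappa)$ rounds to halve its error bound. (c) We identify all graphs and dimensions for which (1) expresses every real-valued convex objective with clique structure.

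The closest earlier work is that of Griewank and Toint [5] on partially separable functions. They studied when the terms can be made convex near a given point and found chordality to be the deciding condition. Likewise, all positive semidefinite matrices with the sparsity of $\mathcal G$ split into positive semidefinite clique blocks exactly when $\mathcal G$ is chordal [6]. This has been extended to polynomial matrices [7], but the resulting blocks need not be Hessians. Convex decomposability also serves as a hypothesis for min-sum message passing [8], and graph-structured nonlinear programs have recently been studied in [9]. To our knowledge, the range needed for globally convex decompositions of nonquadratic functions has not been determined before.

Two ideas come from other fields. The upper bounds use padded random partitions [10]–[12]. The lower bounds use nested strips of the kind with which Conti, Faraco, and Maggi [13] reproved Ornstein's result [14] that Korn's inequality fails in $L^1$.

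Section II fixes notation. Section III describes the decomposition procedure, and Section IV proves the bounds on the range. Section V returns to Problem (1), and Section VI concludes. Supporting lemmas are in the Appendix.

## II. Preliminaries

### A. Notation

For $\mathbf x=(x_i)_{i\in\mathcal N}$ and $S\subset\mathcal N$, let $x_S=(x_i)_{i\in S}$. Let $\mathbf x^S$ be obtained from $\mathbf x$ by setting the blocks outside $S$ to zero. The vector $\mathbf 1_S\otimes v$ has block $v$ at the nodes of $S$ and zero elsewhere. For a symmetric matrix $H$, we write $H[v]=v^\top Hv$.

A convex function $F$ is *$\mu$-strongly convex* if $F-\frac\mu2\|\cdot\|^2$ is convex. It is *$L$-smooth* if $\frac L2\|\cdot\|^2-F$ is convex, or equivalently if $\nabla F$ is $L$-Lipschitz. The Hessian of such a function exists almost everywhere and is bounded. *Periodic* means invariant under all integer translations.

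### B. Graph Theory

Distances and diameters of node sets are measured in $\mathcal G$. Thus the cliques are the sets of diameter at most one. Let $\mathcal B(i,s)$ be the ball of radius $s$ around $i$, and let $\mathcal N_i=\mathcal B(i,1)$. In a partition of $\mathcal N$ into clusters, $i$ is a *boundary node* if $\mathcal N_i$ is not contained in one cluster. A *block graph* is a graph whose maximal 2-connected subgraphs are complete.

### C. Convex Decompositions

A function $F:\mathbb R^{nd}\to\mathbb R$ is *distributed* if it is a sum of arbitrary real-valued functions on cliques. If such an $F$ is differentiable, then $\nabla_iF$ depends only on $x_{\mathcal N_i}$. For $\kappa\ge1$, let $\mathcal F_d(\mathcal G,\kappa)$ be the set of distributed functions that are $\mu$-strongly convex and $\kappa\mu$-smooth for some $\mu>0$.

A *convex decomposition of range $r$* is an identity

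$$
F(\mathbf x)=\sum_{S\in\mathcal S}h_S(x_S)\qquad\forall\mathbf x\in\mathbb R^{nd},\tag{2}
$$

where every $h_S$ is real-valued and convex, and every $S\in\mathcal S$ has diameter at most $r$. The $h_S$ need not be differentiable or distributed. We define $r_d(\mathcal G,\kappa)$ as the least integer $r\ge1$ such that every member of $\mathcal F_d(\mathcal G,\kappa)$ has a decomposition of range $r$. Clearly $r_d(\mathcal G,\kappa)\le\operatorname{diam}\mathcal G$.

A function of some coordinates can be extended to further coordinates by adding $\mu/2$ times their squares. Any decomposition of the extension restricts to one of the original function. Hence $r_d$ does not decrease when $d$ increases or when a pendant path is attached to $\mathcal G$.

## III. Algorithm Description

Algorithm 1 freezes the variables outside each cluster of a random partition, which produces convex local functions. The remainder depends only on boundary nodes. We make it convex by adding a quadratic on those nodes and then repeat. In expectation, the added quadratics are covered by the strong convexity of $F$.

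> **Algorithm 1: Convex decomposition by random partitions**
>
> **Require:** $F\in\mathcal F_d(\mathcal G,\kappa)$, scaled so that $\mu=1$, and independent copies $\Pi_1,\Pi_2,\dots$ of a random partition of $\mathcal N$.
>
> 1. Set $Z_0=\mathcal N$, $L_t=2^t(\kappa-1)$, and $R_0(\mathbf x)=F(\mathbf x)-F(0)-\nabla F(0)^\top\mathbf x-\frac12\|\mathbf x\|^2$.
> 2. For $t=0,1,\dots$, let $Z_{t+1}$ consist of the boundary nodes of $\Pi_{t+1}$ that lie in $Z_t$, and set
> $$R_{t+1}(\mathbf x)=R_t(\mathbf x)-\sum_{U\in\Pi_{t+1}}R_t(\mathbf x^U)+\frac{L_t}2\|x_{Z_{t+1}}\|^2.\tag{3}$$
> 3. For each possible cluster $U$, output $h_U(x_U)=\sum_{t\ge0}\mathbb E\big[1_{\{U\in\Pi_{t+1}\}}R_t(\mathbf x^U)\big]$.

**Proposition 1.** *Suppose that all clusters have diameter at most $r$ and that each node is a boundary node with probability at most $p=1/(\kappa+1)$. Then the $h_U$ are real-valued and convex, and there are $c_i\in[0,1]$ such that*

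$$
F(\mathbf x)=F(0)+\nabla F(0)^\top\mathbf x+\sum_i\frac{1-c_i}2\|x_i\|^2+\sum_Uh_U(x_U).
$$

*In particular, $F$ has a convex decomposition of range $r$.*

*Proof.* If $\kappa=1$, all $R_t$ vanish, so assume $\kappa>1$. We show by induction that $R_t$ is distributed, convex, and $L_t$-smooth, depends only on $x_{Z_t}$, and vanishes together with its gradient at $0$. This is clear for $t=0$.

Put $D(\mathbf x)=R_t(\mathbf x)-\sum_{U\in\Pi_{t+1}}R_t(\mathbf x^U)$. This function is distributed and depends only on $x_{Z_t}$. If $\mathcal N_i\subset U$, then $\nabla_iR_t(\mathbf x)=\nabla_iR_t(\mathbf x^U)$, so $\nabla_iD=0$. Thus $D$ depends only on $x_{Z_{t+1}}$.

Because the clusters are disjoint, $D$ is a difference of two convex $L_t$-smooth functions. Hence $\frac{L_t}2\|\mathbf x\|^2\pm D$ are convex. Restricting to the coordinates in $Z_{t+1}$ shows that $\frac{L_t}2\|x_{Z_{t+1}}\|^2\pm D$ are convex. Therefore $R_{t+1}$ is convex and $2L_t$-smooth, and the remaining properties are immediate.

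It follows that $0\le R_t\le\frac{L_t}2\|x_{Z_t}\|^2$. Since $\mathbb P(i\in Z_t)\le p^t$ and $2p<1$, we have $\mathbb ER_t(\mathbf x)\to0$. Summing (3) over $t$ and taking expectations gives

$$
\sum_Uh_U(x_U)=R_0(\mathbf x)+\sum_i\frac{c_i}2\|x_i\|^2,\qquad
c_i=\sum_{t\ge0}L_t\,\mathbb P(i\in Z_{t+1})\le\frac{(\kappa-1)p}{1-2p}=1.
$$

Each $h_U$ is a sum of nonnegative convex functions, and this identity shows that it is finite. ∎

## IV. Range Analysis

### A. Upper Bounds

**Theorem 1.** *Let $\mathcal G$ be connected, $d\ge1$, and $\kappa\ge1$.*

*(a) $r_d(\mathcal G,\kappa)\le22\,\kappa\ln(1+n/\kappa)$.*

*(b) If $D\ge2$ and $|\mathcal B(i,3s)|\le D|\mathcal B(i,s)|$ for all $i$ and all integers $s\ge1$, then $r_d(\mathcal G,\kappa)\le22\,\kappa\ln D$.*

*(c) If $\mathcal G$ has no $K_t$ minor, then $r_d(\mathcal G,\kappa)\le Ct\kappa$ for an absolute constant $C$.*

*Proof.* For (a) and (b), we use the partition of [10], analyzed as in [11]. Fix an integer $s\ge1$. Choose $\varrho$ uniformly from $\{s+1,\dots,2s\}$ and, independently, a uniformly random order of the nodes. Assign each node to the first node within distance $\varrho$ of it. The resulting clusters have diameter at most $4s$.

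If the first node of $\mathcal B(i,\varrho+1)$ lies in $\mathcal B(i,\varrho-1)$, then all of $\mathcal N_i$ is assigned to it. Since $1-a\le\ln(1/a)$, node $i$ is a boundary node with probability at most

$$
\frac1s\sum_{\varrho=s+1}^{2s}\ln\frac{|\mathcal B(i,\varrho+1)|}{|\mathcal B(i,\varrho-1)|}
\le\frac2s\ln\frac{|\mathcal B(i,3s)|}{|\mathcal B(i,s)|}.\tag{4}
$$

For (b), take $s=\lceil4\kappa\ln D\rceil$. Then (4) is at most $1/(2\kappa)\le1/(\kappa+1)$, and $4s\le22\kappa\ln D$. Proposition 1 applies.

For (a) with $n\ge\kappa$, make the same choice with $D=1+n/\kappa$. Connectivity gives $|\mathcal B(i,s)|\ge\min\{n,s\}\ge\kappa$, so the last ratio in (4) is at most $D$. For $n<\kappa$, use $\operatorname{diam}\mathcal G\le n\le\kappa\ln(1+n/\kappa)/\ln2$.

For (c), we use the following result of [12]. There are absolute constants $c,\gamma_0>0$ such that, for every $r>0$, a $K_t$-minor-free graph has a random partition into clusters of diameter at most $r$ in which each ball $\mathcal B(i,\gamma r)$ with $\gamma\le\gamma_0$ lies in one cluster with probability at least $2^{-ct\gamma}$. For $r\ge1/\gamma_0$, the choice $\gamma=1/r$ bounds the boundary probability by $ct/r$. Proposition 1 therefore applies with $r=O(t\kappa)$. ∎

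### B. Lower Bounds

A *linkage of length $m$* consists of:

- two disjoint node sets $\mathcal T_+$ and $\mathcal T_-$, whose elements are called *terminals*;
- paths with at most $m$ edges from $\mathcal T_+$ to $\mathcal T_-$, whose inner nodes are not terminals and belong to no other path;
- a coloring of the paths by $\{0,1,2\}$ in which paths sharing a terminal have different colors.

The next proposition gives a function whose convex terms must, in total, take nearly equal shares of the curvature at the two ends of every path. Its proof is in the Appendix.

**Proposition 2.** *For every linkage of length $m$ in $\mathcal G$, there is a $C^\infty$ function $F\in\mathcal F_2(\mathcal G,10^4m)$ with the following property. Whenever (2) holds with convex $h_S$, there are numbers $w_S(i)\ge0$, indexed by $S\in\mathcal S$ and the terminals $i$, such that $w_S(i)=0$ for $i\notin S$ and*

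$$
\sum_Sw_S(i)\ge2\quad\text{for every terminal }i,\tag{5}
$$

$$
\sum_S|w_S(i)-w_S(j)|\le1\quad\text{for the ends }i,j\text{ of every path}.\tag{6}
$$

**Theorem 2.** *For every connected $\mathcal G$, every $d\ge2$, and every $\kappa\ge1$,*

$$
r_d(\mathcal G,\kappa)\ge\min\{\lfloor\kappa/10^4\rfloor,\operatorname{diam}\mathcal G\}.
$$

*Consequently, for $d\ge2$, $r_d(\mathcal G,\kappa)=\Theta(\min\{\kappa,\operatorname{diam}\mathcal G\})$ on trees, connected planar graphs, and grids of fixed dimension.*

*Proof.* Let $m$ be the stated minimum, and assume $m\ge1$. Choose nodes $i,j$ at distance $m$ and apply Proposition 2 to a shortest path between them. If no set in (2) contained both $i$ and $j$, then (5) would make the left side of (6) at least $4$. Hence some set has diameter at least $m$. The matching upper bounds are Theorem 1(b), (c) and $r_d\le\operatorname{diam}\mathcal G$. ∎

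On general graphs, the logarithm in Theorem 1(a) is also necessary, and it multiplies $\kappa$.

**Theorem 3.** *For all $d\ge1$, $n\ge2$, and $\kappa\ge10^4$,*

$$
10^{-6}\,\kappa\ln(1+n/\kappa)\le\max_{\mathcal G}r_d(\mathcal G,\kappa)\le22\,\kappa\ln(1+n/\kappa),
$$

*where the maximum is over connected graphs with $n$ nodes.*

*Proof.* Only the lower bound remains. First let $d\ge2$, and put $m=\lfloor\kappa/10^4\rfloor\ge\kappa/(2\cdot10^4)$. If $n<64m$, then Theorem 2 on a path gives

$$
r_d\ge\min\{m,n-1\}\ge n/64\ge\kappa\ln(1+n/\kappa)/64.
$$

Otherwise, let $g=\lfloor\log_2(n/m)\rfloor-3\ge3$. Erdős and Sachs [15] proved that there is a cubic graph of girth at least $g$ with at most $2^{g+1}$ nodes. Let $\mathcal H$ be a component of its bipartite double cover. It is cubic and bipartite, has girth at least $g$, and has $n_{\mathcal H}\le2^{g+2}$ nodes. By König's theorem, its edges have a proper 3-coloring.

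Replace each edge of $\mathcal H$ by a path with $m$ edges. This uses at most $2^{g+3}m\le n$ nodes, and we attach a pendant path to reach $n$. The subdivided edges form a linkage whose terminals are the nodes of $\mathcal H$.

Suppose that the function from Proposition 2 has a decomposition of range $r<m(g-1)/2$. The terminals in any $S$ then lie in a ball of $\mathcal H$ of radius less than $(g-1)/2$, so they induce a forest. If a node set $W$ induces a forest in a cubic graph, at least $|W|$ edges leave it. Applying this to the sets $\{i:w_S(i)>\lambda\}$ and integrating over $\lambda>0$ gives

$$
\sum_iw_S(i)\le\sum_{\{i,j\}\in\mathcal E(\mathcal H)}|w_S(i)-w_S(j)|.
$$

Summing over $S$ and using (5) and (6) yields $2n_{\mathcal H}\le\frac32n_{\mathcal H}$, a contradiction. Hence $r_d\ge m(g-1)/2$. Since $\ln(1+n/\kappa)\le\ln(1+2^{g+4})\le4(g-1)$, both cases give

$$
\max_{\mathcal G}r_d(\mathcal G,\kappa)\ge\frac{\kappa\ln(1+n/\kappa)}{16\cdot10^4}.
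$$

Now let $d=1$. For $n\le3$, the claim follows from $r_1\ge1$. For $n\ge4$, take the above example with $d=2$ on $\lfloor n/2\rfloor$ nodes. Replace each node by two adjacent scalar agents, and join all agents coming from adjacent nodes. Add a pendant node if $n$ is odd. The function remains distributed, and a decomposition of range $r$ gives one of range $r$ on the original graph. Since $\lfloor n/2\rfloor\ge n/3$, concavity of the logarithm shows that at most a factor of $3$ is lost. ∎

## V. Application to Clique-wise Coupled Problems

Problem (1) corresponds to range one. The following theorem decides when this range always suffices.

**Theorem 4.** *For a connected graph $\mathcal G$ and $d\ge1$, the following are equivalent.*

*(a) Every convex distributed function $F:\mathbb R^{nd}\to\mathbb R$ is a sum of convex functions on cliques.*

*(b) $r_d(\mathcal G,\kappa)=1$ for all $\kappa\ge1$.*

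*(c) Either $\mathcal G$ is complete, or $d=1$ and $\mathcal G$ is a block graph.*

*Proof.* Clearly (a) implies (b).

*(c) implies (a).* The complete case is trivial. Otherwise $d=1$ and $\mathcal G$ has a cut node. Denote its variable by $t$, and the variables on its two sides by $X$ and $Z$. Then $F=a(X,t)+b(t,Z)$, where $a=F(X,t,0)$ and $b=F(0,t,Z)-F(0,t,0)$.

Suppose first that $F$ is $C^2$, and define

$$
s(t)=\inf_{X,v}\nabla^2a(X,t)[(v,1)].
$$

Convexity of $F$ gives $s(t)+\nabla^2b(t,Z)[(1,w)]\ge0$ for all $Z$ and $w$. Thus $s$ is locally bounded, and it is upper semicontinuous. Let $h$ be a double integral of $s$. Along a line on which $t$ varies, $a-h$ and $b+h$ have locally Lipschitz derivatives and almost everywhere nonnegative second derivatives. Along a line on which $t$ is constant, each agrees with a restriction of $F$ up to a constant. Hence both are convex.

For general $F$, apply this to mollifications of $F$, and subtract from each of the two parts a supporting affine function at $0$. The parts become nonnegative. Their sum is the mollified function minus its tangent at $0$, which is locally bounded uniformly in the mollification. A subsequence therefore converges and gives $F=A(X,t)+B(t,Z)$ with $A$ and $B$ convex. The difference $A-a=b-B$ depends only on $t$. So $A$ and $B$ are distributed on smaller connected block graphs, and induction proves (a).

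*(b) implies (c).* Suppose that (c) fails. If $d\ge2$, then $\mathcal G$ has an induced path on three nodes. If $d=1$, take a shortest cycle whose nodes do not form a clique. If it has a chord, the two shorter cycles are cliques, so some two nonadjacent nodes have two adjacent common neighbors. There are thus two cases.

*Case 1: there are scalar coordinates $\xi,\xi'$ at nonadjacent nodes and two further coordinates $y=(y_1,y_2)$, such that $(\xi,y)$ and $(y,\xi')$ each belong to a clique.* We exploit the failure of the lattice property for symmetric matrices (cf. [16]). Put

$$
F=\tfrac34\|y\|^2+\tau(y)\Big(y_1y_2\sin\xi+\tfrac12(y_1^2-y_2^2)\sin\xi'\Big)+M(\xi^2+\xi'^2).
$$

Here $\tau(y)=\tau_0(\varepsilon\ln(1+\|y\|^2))$, where $\tau_0:\mathbb R\to[0,1]$ is $C^\infty$, compactly supported, and equal to $1$ near $0$. The Hessian in $y$ of the bracket has norm at most $\sqrt2$, and $\|y\|\|\nabla\tau\|+\|y\|^2\|\nabla^2\tau\|=O(\varepsilon)$. Hence $\nabla_y^2F\succeq I/20$ for small $\varepsilon$. All second derivatives of the middle term are bounded, so for large $M$ the function $F$ is strongly convex and smooth.

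A decomposition on cliques would give $F=A(\xi,y)+B(y,\xi')$ with $A$ and $B$ convex. Note that $A(\xi,y)-A(0,y)=F(\xi,y,0)-F(0,y,0)$, and similarly for $B$. Taking $\xi,\xi'=\pm\pi/2$ shows that

$$
A(0,y)\pm y_1y_2\qquad\text{and}\qquad B(y,0)\pm\tfrac12(y_1^2-y_2^2)
$$

are convex near $y=0$. Test the first pair along the two diagonals and the second pair along the two axes. This shows that $A(0,\cdot)$ and $B(\cdot,0)$ each have distributional Laplacian at least $2$ near $0$. But their sum is $\frac34\|y\|^2$, whose Laplacian is $3$.

*Case 2: $d=1$ and there is an induced cycle $1,\dots,s$ with $s\ge4$.* Here the classical quadratic obstruction [6] applies. For small $\varepsilon>0$, the function

$$
F=\sum_{i<s}(x_i-x_{i+1})^2+(x_s+x_1)^2-\varepsilon\sum_{i\le s}x_i^2
$$

is strongly convex. Mollifying a convex decomposition and differentiating it twice would split $\nabla^2F$ into positive semidefinite edge blocks. Evaluate the block of $\{s,1\}$ at $(1,-1)$ and all other blocks at $(1,1)$. The sum is $s(4-2\varepsilon)-4s<0$, a contradiction. ∎

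**Remark 1.** A decomposition of range $r$ is an instance of (1) on the graph that joins agents within $r$ hops. Collecting the arguments of a term of diameter $r$ at one node takes at least $r/2$ rounds. For the functions of Theorem 2 on graphs of diameter at least $\kappa$, this is $\Omega(\kappa)$ rounds. Accelerated gradient descent [17] with known constants reaches relative accuracy $\epsilon$ on the same functions in $O(\sqrt\kappa\ln(1/\epsilon))$ rounds in total.

**Remark 2.** The lower bounds allow the private variables $y_l$ of (1), but not new variables shared between terms. With shared variables, Theorem 1 gives a pairwise formulation on $\mathcal G$ itself. Each agent copies the variables within distance $r$, neighboring copies are constrained to agree, and each $h_S$ is assigned to a member of $S$. On planar graphs of bounded degree, the number of copies per agent is then bounded independently of $n$.

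## VI. Conclusion

This paper determined when a convex distributed objective is a sum of convex clique terms. For smooth, strongly convex objectives, it also determined the required range up to constant factors, both on the graph classes of Table I and in the worst case over graphs. The functions behind the lower bounds have very large third derivatives. Whether a bound on third derivatives permits a shorter range, and how many shared auxiliary variables are necessary, remain open.

## Appendix

### A. Supporting Lemmas

On $\mathbb R^2$, let $\ell_j$ denote the first coordinate for odd $j$ and the second coordinate for even $j$. Define

$$
\sigma(v)=\ell_1(v)\ell_2(v),\qquad\Sigma=\{y:\operatorname{dist}(\ell_1(y),\mathbb Z)\le1/8\}.
$$

Integrals without a domain are over $[0,1]^2$.

The first lemma constructs an edge function $\phi$ that passes the quadratic form $k(y)\sigma(v)$ from one agent to the next with arbitrarily small loss. The weight $k$ is close to one on a thin set that supports $\rho$. Yet the mixed derivative of a convex function has nearly the same mean on this set as on the whole square.

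**Lemma 1.** *For every $\varepsilon\in(0,1/2]$, there are periodic $C^\infty$ functions $\phi:\mathbb R^2\times\mathbb R^2\to\mathbb R$, $\psi:\mathbb R^2\to\mathbb R$, $k:\mathbb R^2\to[0,1]$, and $\rho:\mathbb R^2\to[0,\infty)$ with the following properties.*

*(a) The functions $\psi,k,\rho$ vanish outside $\Sigma$. Moreover, $\phi(y,y')=0$ if $y=y'$ or if both $y,y'\notin\Sigma$.*

*(b) $\|\nabla^2\psi\|\le2$ and $\nabla^2\psi\preceq(k+\varepsilon)I$ everywhere, and $\nabla^2\psi\succeq(1-\varepsilon)I$ wherever $\rho>0$.*

*(c) $\|\nabla^2\phi\|\le2$, and for all $y,y',v,v'$,*

$$
\nabla^2\phi(y,y')[(v,v')]\ge k(y')\sigma(v')-k(y)\sigma(v)-\varepsilon(\|v\|^2+\|v'\|^2).
$$

*(d) $\int\rho\le2$, and every convex $h:\mathbb R^2\to\mathbb R$ with Lipschitz gradient and periodic Hessian satisfies*

$$
\Big|\int(\rho-1)\,\partial_1\partial_2h\Big|\le\varepsilon\int\operatorname{tr}\nabla^2h.
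$$

*Proof.* Fix an integer $N\ge16$. We prove the claims with errors $O(1/N)$, where all implied constants are absolute. It then suffices to take $N$ large.

*Construction.* Choose a 1-periodic $C^\infty$ function $\beta:\mathbb R\to[0,1]$ that equals $1$ near $0$, vanishes at distance more than $1/(2N)$ from $\mathbb Z$, and satisfies $|\beta'|\le4N$. Its mean $\bar\beta$ is at most $1/N$. Let $q$ be periodic with $q''=\beta-\bar\beta$. Since $q'$ has a zero and oscillation at most $\bar\beta$, we have $|q'|\le1/N$.

Let $\gamma\ge0$ be a periodic $C^\infty$ function of mean one supported in $\{\beta=1\}$, and let $\Gamma$ be periodic with $\Gamma'=\gamma-1$. Independently of $N$, fix a $C^\infty$ function $\chi:\mathbb R^2\to[0,1]$ with $\chi(u)=1$ for $\|u\|\le1$ and $\chi(u)=0$ for $\|u\|\ge2$.

We will choose integers $\nu_1=1,\nu_2,\dots,\nu_{N+2}$ with $\nu_j\ge4\nu_{j-1}$. Define

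$$
\beta_j(y)=\beta(\nu_j\ell_j(y)),\qquad b_j=\beta_1\cdots\beta_j,\qquad\rho_j(y)=\prod_{i=1}^j\gamma(\nu_i\ell_i(y)),
$$

$$
\psi_j(y)=b_j(y)\sum_{i=j+1}^{j+2}\nu_i^{-2}q(\nu_i\ell_i(y))\qquad(1\le j\le N),
$$

with $\rho_0=1$. Note that $1\ge b_1\ge b_2\ge\dots\ge0$. Set

$$
k=\frac1N\sum_{j=1}^Nb_j,\qquad\psi=\psi_N,\qquad\rho=\rho_{N+2}.
$$

Given $(y,y')$, let $\delta\in[-\frac12,\frac12)^2$ represent $y'-y$ modulo $\mathbb Z^2$. Put $z=y+\delta/2$ and $\eta_j(u)=\ell_{j+1}(u)\chi(u)$. Let $\chi_0=1$, and for $j\ge1$ let $u_j=N\nu_j\delta$ and $\chi_j=\chi(u_j)$. Define $\phi=T+W$ by

$$
T=\sum_{j=2}^Nb_{j-1}(z)\,\frac{q'(\nu_j\ell_j(z))\,\eta_j(u_j)}{(N\nu_j)^2},\qquad
W=\sum_{j=1}^N(\chi_{j-1}-\chi_j)\big(\psi_j(y)+\psi_j(y')\big).
$$

For $\|\delta\|\ge2/N$, this gives $\phi=\psi_1(y)+\psi_1(y')$. The jumps of $\delta$ therefore have no effect, and $\phi$ is periodic and $C^\infty$. If $\chi_j>0$, then $\chi_{j-1}=1$. So the weights $\chi_{j-1}-\chi_j$ are nonnegative, and their sum is $1-\chi_N\le1$.

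*Choice of the $\nu_j$.* The functions $\psi,T,W$ consist of $O(N)$ products $UV$. In each product, for some $i\ge2$, the factor $V$ is one of

$$
\nu_i^{-2}q(\nu_i\ell_i(y)),\qquad\nu_i^{-2}q(\nu_i\ell_i(y')),\qquad(N\nu_i)^{-2}q'(\nu_i\ell_i(z))\,\eta_i(u_i),
$$

and $U$ involves only $\nu_1,\dots,\nu_{i-1}$. As $\nu_i\to\infty$, both $V$ and $\nabla V$ tend to zero uniformly. We can thus choose the $\nu_i$ successively so that, everywhere and for every product,

$$
\|\nabla^2(UV)-U\nabla^2V\|\le N^{-2},\qquad\nu_i^{-1}\sup|\Gamma|\,\sup\|\nabla\rho_{i-1}\|\le N^{-2}.\tag{7}
$$

The second condition also holds for $i=1$, since $\rho_0$ is constant.

*Proof of (a).* The functions $\psi_j,k,\rho$ vanish where $\beta_1=0$. If $T\ne0$, then $\beta_1(z)\ne0$ and $\|\delta\|<2/N$, which implies $y\in\Sigma$. If $y=y'$, then all $\eta_j(u_j)$ and all weights vanish.

*Proof of (b).* By homogeneity, assume from now on that $\|v\|^2+\|v'\|^2=1$. Define

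$$
G_j(y,v)=b_j(y)\big(\beta_{j+1}(y)\ell_{j+1}(v)^2+\beta_{j+2}(y)\ell_{j+2}(v)^2\big),
$$

so that

$$
b_{j+2}(y)\|v\|^2\le G_j(y,v)\le b_j(y)\|v\|^2.\tag{8}
$$

By (7) and $\bar\beta\le1/N$, we have $\nabla^2\psi(y)[v]=G_N(y,v)+O(1/N)$. Now (b) follows from (8), since $b_N\le k$ everywhere and $b_{N+2}=1$ where $\rho>0$.

*Proof of (c).* In the same way,

$$
\nabla^2W[(v,v')]=\sum_{j=1}^N(\chi_{j-1}-\chi_j)\big(G_j(y,v)+G_j(y',v')\big)+O(1/N).\tag{9}
$$

Put $\zeta=(v+v')/2$ and $\omega=v'-v$. By (7), the second derivative of the $j$th term of $T$ in the direction $(v,v')$ is, up to an error of $N^{-2}$,

$$
b_{j-1}(z)\Big(\frac{\beta'\,\eta_j(u_j)}{N^2}\,\ell_j(\zeta)^2+\frac2N(\beta_j(z)-\bar\beta)\,\ell_j(\zeta)\,\nabla\eta_j(u_j)^\top\omega+q'\,\nabla^2\eta_j(u_j)[\omega]\Big),\tag{10}
$$

where $\beta'$ and $q'$ are evaluated at $\nu_j\ell_j(z)$.

Let $J$ be the number of indices $j\in\{1,\dots,N\}$ with $\|u_j\|<2$. Expression (10) vanishes for $j>J$ and is $O(1/N)$ for $j=J$. For $j<J$, we have $\|u_j\|\le2\cdot4^{j-J}\le1/2$. Hence $\eta_j=\ell_{j+1}$ near $u_j$, and (10) equals

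$$
\frac2Nb_j(z)\,\ell_j(\zeta)\,\ell_{j+1}(\omega)+O\big(\|u_j\|/N+N^{-2}\big).
$$

These errors sum to $O(1/N)$. Including the absent index $j=1$ also costs only $O(1/N)$.

Let $k_J=\frac1N\sum_{1\le j<J}b_j$. Since the $b_j$ decrease, their sums over odd and over even $j<J$ differ by at most one. Moreover,

$$
\ell_1(\zeta)\ell_2(\omega)+\ell_2(\zeta)\ell_1(\omega)=\sigma(v')-\sigma(v).
$$

Therefore $\nabla^2T[(v,v')]=k_J(z)(\sigma(v')-\sigma(v))+O(1/N)$.

Next, $|\beta_i(z)-\beta_i(y)|\le2\|u_i\|$, so $|b_j(z)-b_j(y)|\le3\|u_j\|$ and $|k_J(z)-k_J(y)|\le2/N$. The same holds with $y'$ in place of $y$. Thus

$$
\nabla^2T[(v,v')]=k_J(y')\sigma(v')-k_J(y)\sigma(v)+O(1/N).\tag{11}
$$

Together, (8), (9), and (11) give $\|\nabla^2\phi\|\le\frac32+O(1/N)$.

It remains to replace $k_J$ by $k$ in the lower bound. If $J+3>N$, then $0\le k-k_J\le3/N$, and the sum in (9) is nonnegative, so we are done. If $J+3\le N$, then

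$$
0\le k-k_J\le3/N+b_{J+3}.
$$

In this case the weights in (9) sum to one and vanish for $j>J+1$. By (8), the sum in (9) is then at least $b_{J+3}(y)\|v\|^2+b_{J+3}(y')\|v'\|^2$. Since $|\sigma(v)|\le\|v\|^2$, adding (9) and (11) proves (c).

*Proof of (d).* Let $j$ be odd; for even $j$, exchange the coordinates. Consider the periodic function $f=\nu_j^{-1}\Gamma(\nu_j\ell_1(y))\,\rho_{j-1}$. By (7),

$$
|\partial_1f-(\rho_j-\rho_{j-1})|\le N^{-2},\qquad|\partial_2f|\le N^{-2}.
$$

The function $\partial_1h$ is the sum of a linear function and a periodic Lipschitz function. Integration by parts on the torus therefore gives

$$
\int\partial_1f\,\partial_1\partial_2h=\int\partial_2f\,\partial_1^2h.
$$

By convexity, every entry of $\nabla^2h$ is bounded in absolute value by $\operatorname{tr}\nabla^2h$. Hence

$$
\Big|\int(\rho_j-\rho_{j-1})\,\partial_1\partial_2h\Big|\le2N^{-2}\int\operatorname{tr}\nabla^2h.
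$$

Summing over $j=1,\dots,N+2$ proves the inequality in (d). Applying it to $h=\frac12(\ell_1+\ell_2)^2$ gives $\int\rho\le1+2\varepsilon\le2$. ∎

**Lemma 2.** *Let $F$ be convex and $L$-smooth, with $F(\mathbf x)-\frac12H[\mathbf x]$ periodic. If (2) holds with convex terms, then it holds, for the same family $\mathcal S$, with convex $L$-smooth terms $h_S$ such that $\nabla h_S(\mathbf x)-X_S\mathbf x$ is periodic. Here $X_S\succeq0$ is supported on the blocks in $S$, and $\sum_SX_S=H$.*

*Proof.* We regard each $h_S$ as a function on $\mathbb R^{nd}$. Affine functions can be moved freely, so it suffices to decompose $\tilde F=F-F(0)-\nabla F(0)^\top\mathbf x$. Let $\mathcal K$ be the set of convex decompositions $(h_S)_{S\in\mathcal S}$ of $\tilde F$ with $h_S\ge0=h_S(0)$. It is convex, and subtracting supporting affine functions at $0$ shows that it is nonempty.

Each term is $L$-smooth, because

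$$
\tfrac L2\|\cdot\|^2-h_S=\big(\tfrac L2\|\cdot\|^2-\tilde F\big)+\sum_{S'\ne S}h_{S'}
$$

is convex. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact under locally uniform convergence of functions and gradients.

For $\mathbf a\in\mathbb Z^{nd}$, define

$$
(\tau_{\mathbf a}h)(\mathbf x)=h(\mathbf x+\mathbf a)-h(\mathbf a)-\nabla h(\mathbf a)^\top\mathbf x.
$$

These continuous linear maps commute and fix $\tilde F$, so they map $\mathcal K$ into itself. The Markov–Kakutani theorem states that commuting continuous affine self-maps of a nonempty compact convex set in a locally convex space have a common fixed point.

At such a point, $\nabla h_S(\mathbf x+\mathbf a)=\nabla h_S(\mathbf x)+\nabla h_S(\mathbf a)$ for all $\mathbf a\in\mathbb Z^{nd}$. Hence $\nabla h_S(\mathbf x)-X_S\mathbf x$ is periodic for some matrix $X_S$. This matrix is the mean of $\nabla^2h_S$ over the unit cube, which gives the remaining claims. ∎

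### B. Proof of Proposition 2

*Construction.* Apply Lemma 1 with $\varepsilon=1/(900m)$. Put $e_\pm=(1,\pm1)^\top$ and $\theta_c=(c/3,0)^\top$. The closed sets $\Sigma+\theta_c$, $c=0,1,2$, are disjoint, and none contains $o=(1/2,0)^\top$.

For a path $P=(i_0,\dots,i_s)$ of color $c$ from $\mathcal T_+$ to $\mathcal T_-$, let

$$
\Phi_P=\sum_{t=1}^s\phi(x_{i_{t-1}}-\theta_c,\,x_{i_t}-\theta_c)-\tfrac12\psi(x_{i_0}-\theta_c)-\tfrac12\psi(x_{i_s}-\theta_c).
$$

Define $F=\frac12H[\mathbf x]+\sum_P\Phi_P$, where

$$
H[\mathbf v]=\tfrac12\sum_{i\in\mathcal T_+}(e_+^\top v_i)^2+\tfrac12\sum_{i\in\mathcal T_-}(e_-^\top v_i)^2+6\varepsilon\|\mathbf v\|^2.
$$

This function is distributed and $C^\infty$.

*Condition number.* Each node lies on at most three path edges and enters at most three terms $\psi/2$. Thus $\|\nabla^2F\|\le1+6\varepsilon+6+3\le11$.

For the lower bound, the terms $k\sigma$ in Lemma 1(c) cancel at the inner nodes of each path. For a terminal $i$, let $k_i$ be the sum of $k(x_i-\theta_c)$ over the paths ending at $i$. Their colors differ, so $k_i\in[0,1]$. Apart from the $\varepsilon$ terms, Lemma 1(b), (c) bound the contribution of $i\in\mathcal T_\pm$ from below by

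$$
\tfrac12\|v_i\|^2\pm\sigma(v_i)\mp k_i\sigma(v_i)-\tfrac12k_i\|v_i\|^2=\tfrac12(1-k_i)(e_\pm^\top v_i)^2\ge0.
$$

The $\varepsilon$ terms contribute at least $(6-3-\frac32)\varepsilon\|v_i\|^2$ at every node. Hence $\varepsilon I\preceq\nabla^2F\preceq11I$, and $F\in\mathcal F_2(\mathcal G,10^4m)$.

*The weights.* Suppose that (2) holds, and take $h_S$ and $X_S$ from Lemma 2. For $i\in\mathcal T_\pm$, set

$$
w_S(i)=X_S[\mathbf 1_{\{i\}}\otimes e_\pm].
$$

These numbers are nonnegative and vanish for $i\notin S$. Moreover, $\sum_Sw_S(i)=2+12\varepsilon\in[2,3]$, which proves (5).

Fix a path $P$ of color $c$ from $i\in\mathcal T_+$ to $j\in\mathcal T_-$. It has $|P|\le2m$ nodes. Let $\hat F(y)$ and $\hat h_S(y)$ be obtained by placing all agents of $P$ at $y+\theta_c$ and all other agents at $o$. Each $\hat h_S$ is convex, with Lipschitz gradient and periodic Hessian. The periodicity of $\nabla h_S(\mathbf x)-X_S\mathbf x$ gives $\int\nabla^2\hat h_S[v]=X_S[\mathbf 1_P\otimes v]$. Therefore

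$$
X_S[\mathbf 1_P\otimes e_+]-X_S[\mathbf 1_P\otimes e_-]=4\int\partial_1\partial_2\hat h_S,\qquad
\int\operatorname{tr}\nabla^2\hat F=2+12\varepsilon|P|\le3.\tag{12}
$$

For $y$ in a neighborhood of $\Sigma$, Lemma 1(a) shows that $\Phi_{P'}=0$ for every $P'\ne P$. Indeed, if $P'$ has a color $c'\ne c$, no agent lies in $\Sigma+\theta_{c'}$, and if it has color $c$, all its agents are at $o$. Since also $\phi(y,y)=0$, on this neighborhood we have

$$
\nabla^2\hat F=(1+6\varepsilon|P|)I-\nabla^2\psi.
$$

By Lemma 1(b), $\operatorname{tr}\nabla^2\hat F\le26m\varepsilon$ wherever $\rho>0$. Convexity gives $|\partial_1\partial_2\hat h_S|\le\frac12\operatorname{tr}\nabla^2\hat h_S$. Applying Lemma 1(d) to each $\hat h_S$ and summing, we obtain

$$
\sum_S\Big|\int\partial_1\partial_2\hat h_S\Big|\le\frac12\int\rho\operatorname{tr}\nabla^2\hat F+\varepsilon\int\operatorname{tr}\nabla^2\hat F\le29m\varepsilon.\tag{13}
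$$

Finally, let $\mathbf s=\mathbf 1_{P\setminus\{i\}}\otimes e_+$. Since $e_-^\top e_+=0$, we have $\sum_SX_S[\mathbf s]=H[\mathbf s]\le12m\varepsilon$. The Cauchy–Schwarz inequality, applied to each $X_S$ and then to the sum over $S$, gives

$$
\sum_S\big|X_S[\mathbf 1_P\otimes e_+]-w_S(i)\big|\le\sum_S\Big(2\sqrt{w_S(i)X_S[\mathbf s]}+X_S[\mathbf s]\Big)\le12\sqrt{m\varepsilon}+12m\varepsilon.
$$

The same bound holds for $e_-$ and $j$. Combining these bounds with (12) and (13) yields

$$
\sum_S|w_S(i)-w_S(j)|\le24\sqrt{m\varepsilon}+140m\varepsilon=\frac45+\frac7{45}<1.
$$

This proves (6). ∎
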